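# Online Additive Quantization Approaches a Gaussian Product Quantizer at Rate 1/log³ t

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online additive quantization (online AQ) keeps the codes of stored vectors and refits its codebooks by recursive least squares. It was proposed as an improvement on online product quantization (online PQ). We ask which algorithm is faster when both converge to the same quantizer. Our setting is standard Gaussian data, exact encoding, and $M\ge2$ codebooks of $K\ge2$ codewords in dimension $D\ge M(K-1)$.

We prove that a product of $M$ regular simplices is, up to rotation, a strict local optimum among additive quantizers. Its error grows only cubically as the codebooks lose orthogonality. From a nearby initial state with a large database, both algorithms converge to it with high probability. Almost surely on convergence, online AQ has excess error $\Theta(1/\log^3t)$ and regret $\Theta(T/\log^3T)$ against this quantizer, whereas online PQ converges at a polynomial rate. From such an initial state, discounting old data reduces the expected regret of online AQ to $O(T^{1/4})$ on an event of high probability.

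## CCS CONCEPTS

• **Theory of computation** → **Online learning algorithms**; • **Information systems** → Data compression.

## KEYWORDS

Streaming Quantization, Regret, Stochastic Approximation, Degenerate Minima

## 1 INTRODUCTION

Nearest neighbor indexes often store each vector as a short code that refers to learned codebooks. Retraining such an index requires reading and encoding the whole database again. A cheaper policy is to encode each vector once and update only the codebooks afterwards.

Two algorithms follow this policy. Online PQ [18] runs online $K$-means in each of $M$ orthogonal subspaces. Online AQ, due to Liu et al. [10], drops orthogonality and fits all codebooks jointly. Liu et al. contrast their regret bound with a linear bound for online PQ. Their bound is logarithmic in $T$, apart from a term that counts the codes which differ from the best codes in hindsight. That count is not estimated, so the actual speed of the algorithm is left open.

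Every product quantizer is an additive quantizer, so the two algorithms can have the same limit. *Which one gets there sooner?* One might expect the extra parameters of AQ to cost a constant factor. We show that they can turn a polynomial rate into a logarithmic one.

The cause is geometric. When one simplex codebook is tilted toward another, the quadratic change in Gaussian quantization error cancels exactly. A cubic term remains. The restoring force is then quadratic in the tilt, and steps of size $1/t$ leave a tilt of order $1/\log t$.

Our contributions assume standard Gaussian data, exact encoding, $M,K\ge2$ and $D\ge M(K-1)$.

- We compute the cubic term and prove that it is positive. The product of simplices is therefore a strict but degenerate local optimum, up to rotation (Theorem 1).
- We prove that almost every run of online AQ that approaches this optimum has excess error $\Theta(1/\log^3t)$. For online PQ the rate is $O(t^{-\gamma_0})$ with $\gamma_0>0$ (Theorem 2). The lower bound carries over to the regret of [10] and to the gap between the stored and retrained indexes (Corollary 1).
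- We prove that the optimum attracts nearby states with high probability when the initial database is large. On that event, a discounted update of the same cost has expected regret $O(T^{1/4})$ against it (Theorem 3).

These results do not conflict with [10]. The bound there contains the mismatch term, and the experiments use image data, where AQ can reach a better limit than PQ.

## 2 RELATED WORKS

### 2.1 Quantizers and Their Local Optima

Product quantization for search is due to Jégou et al. [8], and additive quantization to Babenko and Lempitsky [1]. Gray and Karnin [6] found several local optima for Gaussian sources. Tarpey conjectured that a single regular simplex is globally optimal; see Gou and Long [5], who treat three codewords. We need only a local statement about one simplex, and we prove it.

Classical fast rates for empirical quantizers assume a positive definite Hessian [9, 14]. Serinko and Babu [15] study a singular case on the line. Here the Hessian has $\binom M2(K-1)^2$ null directions in addition to rotations.

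### 2.2 Online Quantization

Online $K$-means goes back to MacQueen [11]. Tang and Monteleoni [17] obtain rates on finite datasets with deterministic learning rates. Dasgupta, Mahajan and So [4] prove convergence to stationary points for a class of online algorithms on distributions, and leave rates open. We know of no earlier matching upper and lower rates for online AQ.

Two ideas we use are known in stochastic approximation. Steps of size $1/t$ can be logarithmically slow at a flat minimum, and longer steps help [12]. Noise can also keep a process off exceptional trajectories [13]. What is new is the cubic law for additive codebooks and the exact rate that follows from it.

## 3 PRELIMINARY

The data are independent $N(0,I_D)$ vectors, with $K\ge2$ and $D\ge M(K-1)$. Norms are Euclidean or Frobenius. The positive constants $c,C$ depend only on $M,K,D$ and may change between lines. We write $\asymp$ for equality up to such constants. Constants in almost sure $O(\cdot)$ bounds may be random.

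Fix $\psi(1),\dots,\psi(K)\in\mathbb R^{K-1}$ with $\langle\psi(k),\psi(l)\rangle=K1_{k=l}-1$. For a code $x\in[K]^M$, put $\varphi(x)=(1,\psi(x_1),\dots,\psi(x_M))$. Every additive quantizer has the form

$$W^\top\varphi(x)=b+\sum_m u_m(x_m),\qquad u_m(k)=U_m^\top\psi(k).$$

Here $U$ stacks the matrices $U_m\in\mathbb R^{(K-1)\times D}$, and $W$ stacks $b^\top$ and $U$. Given $y$, let $x$ be a code with the nearest reconstruction, and write $\varphi=\varphi(x)$ and $r=y-W^\top\varphi$.

Let $Z_1,\dots,Z_K$ be independent standard normals. Define

$$\rho=\frac K{K-1}\,\mathbb E\max_kZ_k,\qquad \mathcal O=\Big\{W: b=0,\ UU^\top=\frac{\rho^2}KI\Big\}.$$

The set $\mathcal O$ consists of the rotations of one product quantizer. Its codebooks are regular simplices in orthogonal subspaces, and each vertex is the centroid of its cell.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $Q(W)$ | quantization error $\mathbb E\lVert r\rVert^2$ |
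| $Q_0$ | value of $Q$ on $\mathcal O$ |
| $e(W)$ | excess error $Q(W)-Q_0$ |
| $g(W)$ | $\mathbb E[\varphi r^\top]=-\frac12\nabla Q(W)$, zero on $\mathcal O$ |
| $\bar S(W)$ | $\mathbb E[\varphi\varphi^\top]$, equal to $I$ on $\mathcal O$ |
| $d(W)$ | distance from $W$ to $\mathcal O$ |

Near $\mathcal O$, polar decomposition gives $U=(I+B)U^\circ$, where $B$ is symmetric and $W^\circ=(0,U^\circ)$ is the nearest point of $\mathcal O$. Split $B$ into its diagonal and off-diagonal blocks. Then

$$W=W^\circ+\nu+\zeta,\qquad \nu=(b,B_{\rm diag}U^\circ),\qquad \zeta=(0,B_{\rm off}U^\circ).$$

The *deformation* $\nu$ keeps the codebooks orthogonal. The *shear* $\zeta$ tilts them toward one another. Deformations, shears and the tangent space of $\mathcal O$ decompose the parameter space orthogonally.

## 4 ONLINE AQ AND ITS DISCOUNTED VARIANT

### 4.1 The Update

> **Algorithm 1.** Start at time $n_0\ge1$ from $W_{n_0}$ and $S_{n_0}\succ0$. For each $t>n_0$:
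>
> 1. Encode $y_t$ exactly with $W_{t-1}$, obtaining $\varphi_t$ and $r_t$.
> 2. Set $S_t=(1-\eta_t)S_{t-1}+\eta_t\varphi_t\varphi_t^\top$.
> 3. Set $W_t=W_{t-1}+\eta_tS_t^{-1}\varphi_tr_t^\top$.

With $\eta_t=1/t$ and $A_t=tS_t$, this is *online AQ*, Eq. (6) of [10]. Indeed, $\varphi$ gives linear coordinates on the span of the one-hot code vectors, which contains the columns of the ridge solution. The initial database and the regularizer are absorbed into the initial state.

*Online PQ* runs the case $M=1$ separately in $M$ fixed orthogonal subspaces, each of dimension at least $K-1$. *Discounted AQ* is Algorithm 1 with $\eta_t=t^{-3/4}$. For each algorithm, write

$$e_t=e(W_t),\qquad R_T=\sum_{t=n_0}^{T-1}e_t .$$

Thus $R_T$ is the regret against the product quantizer.

### 4.2 Cost and Mean Field

Discounting adds one rescaling to the rank-one update of $S_t^{-1}$, so the order of the running time is unchanged.

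For states $\xi=(W,S)$ near $\mathcal O\times\{I\}$, the recursion reads

$$\xi_t=\xi_{t-1}+\eta_t\Phi(\xi_{t-1},y_t)+O\big(\eta_t^2(1+\|y_t\|)\big),\tag{1}$$

where $\Phi(\xi,y)=(S^{-1}\varphi r^\top,\ \varphi\varphi^\top-S)$. Its mean is $h(\xi)=(S^{-1}g,\ \bar S-S)$. For a function $f$ of the state, we write $\dot f=\langle\nabla f,h\rangle$.

## 5 THEORETICAL RESULTS

### 5.1 Background

The following three lemmas are proved in the Appendix.

**Lemma 1.** *Near $\mathcal O$, the maps $g$ and $\bar S$ have Lipschitz derivatives. For states near $\mathcal O\times\{I\}$,*
$$\mathbb E\|\Phi(\xi,y)-\Phi(\xi',y)\|^2\le C\|\xi-\xi'\|.$$

Let $H$ be the Hessian of $Q/2$ at $W^\circ$. Let $p_k(\mu)$ be the probability that $k$ maximizes $\rho Z_k+\mu_k$.

**Lemma 2.** *(i) There is $\theta\in[1/2,1)$, depending on $K$, such that whenever $\sum_k\mu_k=0$,*
$$Kp_k(\mu)=1+\mu_k+\frac\theta2\Big(\mu_k^2-\frac{\|\mu\|^2}K\Big)+O(\|\mu\|^3).$$
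*(ii) There is $\alpha\in(0,1]$ with $\langle\nu,H\nu\rangle\ge\alpha\|\nu\|^2$ for every deformation $\nu$.*

Now keep $b=0$ and $U_mU_m^\top=(\rho^2/K)I$, and let the simplices tilt. The error is then a function $Q[J]$ of the tables $J_{mm'}(k,l)=\langle u_m(k),u_{m'}(l)\rangle$. Their rows and columns sum to zero. For independent uniform indices $k,k',l,l'$, put

$$j_{mm'}=J_{mm'}(k,l),$$
$$\square_{mm'}=J_{mm'}(k,l)-J_{mm'}(k',l)-J_{mm'}(k,l')+J_{mm'}(k',l').$$

**Lemma 3.** *Define*
$$\Psi(J)=\sum_{m<m'}\Big[\frac1{24}\mathbb E|\square_{mm'}|^3+\Big(\theta^2-\frac43\theta+\frac12\Big)\mathbb Ej_{mm'}^3\Big].$$
*Then $\frac d{ds}Q[sJ]\big|_{s=1}=3\Psi(J)+O(\|J\|^4)$, and hence $Q[J]=Q_0+\Psi(J)+O(\|J\|^4)$. Moreover,*
$$\Psi(J)\ge(1-\theta)\Big(\theta-\frac13\Big)\sum_{m<m'}\mathbb E|j_{mm'}|^3\ge c\|J\|^3 .$$

The absolute cubes come from inputs at which a code cannot be improved by changing one codeword, but can be improved by changing two.

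### 5.2 The Error Landscape

**Theorem 1.** *In a neighborhood of $\mathcal O$, we have $g=-H\nu+O(d^2)$ and*
$$e\ \asymp\ -\langle W-W^\circ,g\rangle\ \asymp\ \|\nu\|^2+\|\zeta\|^3 .$$

*Proof.* We first show that $H\zeta=0$. The Hessian annihilates the tangent space of $\mathcal O$, because $g=0$ on $\mathcal O$. By Lemma 3 and polarization, it vanishes on pairs of shears.

For the mixed terms, permute one codebook and rotate its subspace back. This fixes $W^\circ$ and preserves $Q$. A shear between codebooks $m$ and $m'$ averages to zero under the permutations of either one. A deformation is a sum of terms that each involve at most one codebook, so each term is fixed by one of these two groups. Hence $\langle\nu,H\zeta\rangle=0$, and $H\zeta=0$. Lemma 1 now gives $g=-H\nu+O(d^2)$.

Consider the curve $W'_s=(0,(I+2sB_{\rm off})^{1/2}U^\circ)$. Its tables are $sJ$, with $\|J\|\asymp\|\zeta\|$. Its velocity is $\zeta+O(\|\zeta\|^2)$, and $g(W'_1)=O(\|\zeta\|^2)$. Lemma 3 therefore gives $-\langle\zeta,g(W_1')\rangle=\frac32\Psi(J)+O(\|\zeta\|^4)$.

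Since $W-W'_1=\nu+O(\|\zeta\|^2)$ and $H\zeta=0$, Lemma 1 yields

$$-\langle\zeta,g(W)\rangle=\tfrac32\Psi(J)+O(\|\nu\|d^2+d^4).\tag{2}$$

Also $-\langle\nu,g\rangle=\langle\nu,H\nu\rangle+O(\|\nu\|d^2)$. Both remainders are $o(\|\nu\|^2+\|\zeta\|^3)$, so Lemmas 2 and 3 give the second comparison. Integrating along the segment from $W^\circ$ to $W$ gives the first. ∎

Put $v=\|\nu\|^2$. Theorem 1 and Cauchy–Schwarz imply

$$d\le Ce^{1/3},\qquad ce^{4/3}\le\|g\|^2\le C(v+e^{4/3}).\tag{3}$$

The derivative of the smooth map $W\mapsto\nu$ at $W^\circ$ is the orthogonal projection onto deformations. Thus $\nabla v=2\nu+O(d\|\nu\|)$. Also $\dot e=-2\langle g,S^{-1}g\rangle$. Near $\mathcal O\times\{I\}$, it follows that

$$-C(v+e^{4/3})\le\dot e\le-ce^{4/3},\qquad \dot v\le-\alpha v+Ce^{4/3}.\tag{4}$$

### 5.3 Regret of Online AQ

**Theorem 2.** *Let $M,K\ge2$ and $D\ge M(K-1)$, with standard Gaussian data and exact encoding. Fix any initial state, and let $\mathcal E$ be the event $d(W_t)\to0$. Almost surely on $\mathcal E$, online AQ satisfies*
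$$c\le\liminf_{t\to\infty} e_t\log^3t\le\limsup_{t\to\infty} e_t\log^3t\le C,$$
*and so $R_T=\Theta(T/\log^3T)$. Almost surely on the corresponding event, online PQ satisfies $e_t=O(t^{-\gamma_0})$, where $\gamma_0=\min(\alpha/2,1/4)$.*

Theorem 3 will show that $\mathcal E$ is likely from a good initial state.

*Proof.* **Step 1: removing the noise.** The bounded martingale differences $\varphi_s\varphi_s^\top-\bar S(W_{s-1})$ have partial sums $O(t^{2/3})$ almost surely. Hence $S_t\to I$ on $\mathcal E$.

Let $f$ have a Lipschitz gradient near $\mathcal O\times\{I\}$. Almost surely on $\mathcal E$, (1) gives

$$f(\xi_t)-f(\xi_{t-1})=\frac{\dot f(\xi_{t-1})}t+\varepsilon_t,\qquad\sum_{s>t}\varepsilon_s=O(t^{-1/3}).$$

To justify the tail bound, set the martingale terms to zero outside that neighborhood. Their variances are $O(t^{-2})$, so their series converges even after multiplication by $t^{1/3}$. Abel summation then bounds the tails. The remaining terms are $O(t^{-2}\log t)$.

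Thus $\tilde f_t=f(\xi_t)+\sum_{s>t}\varepsilon_s$ has increments exactly $\dot f(\xi_{t-1})/t$. In Steps 2 and 3, $t$ is sufficiently large.

**Step 2: the upper bound.** Put $z_t=\tilde e_t+t^{-1/4}>e_t$. By (4),

$$z_t\le z_{t-1}-\frac ct\big(e_{t-1}^{4/3}+t^{-1/4}\big)\le z_{t-1}-\frac ctz_{t-1}^{4/3}.$$

So $z_t^{-1/3}$ increases by at least $c/t$ per step. This proves the upper bound.

**Step 3: a dichotomy.** Put $w_t=\tilde e_t-L\tilde v_t-t^{-1/4}$. For a large constant $L$, (4) gives

$$t(w_t-w_{t-1})\ge v_{t-1}-Ce_{t-1}^{4/3}+\tfrac14t^{-1/4}.$$

We also have $w_t\le e_t\le w_t+Lv_t+2t^{-1/4}$. Since $v_t^{4/3}=o(v_t)$ and $t^{-1/3}=o(t^{-1/4})$,

$$w_t\ge w_{t-1}-\frac Ct(w_{t-1})_+^{4/3}.$$

If $w_t>0$ at some late time, it stays positive, and $w_t^{-1/3}$ increases by at most $C/t$ per step. The lower bound follows in this case.

Otherwise $e_t\le Lv_t+2t^{-1/4}$ eventually. Then (4) gives $\tilde v_t\le(1-\frac\alpha{2t})\tilde v_{t-1}+O(t^{-4/3})$, so $e_t=O(t^{-\gamma_0})$. For one codebook there are no shears and $e\asymp v$, so the same argument proves the claim for online PQ.

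In this second case, (3) and Step 1 show that $\xi_t$ converges at a polynomial rate. Put $\gamma=\gamma_0/4$. Let $G_n$ be the event that some $\xi_\infty\in\mathcal O\times\{I\}$ satisfies $\|\xi_t-\xi_\infty\|\le t^{-\gamma}$ for all $t\ge n$. The second case lies in the increasing union $\bigcup_nG_n$. It remains to show that this union is null.

**Step 4: excluding fast convergence.** Start two copies $\xi,\xi'$ from the same state at time $n$. Give them independent data up to time $2n$, and identical data afterwards. Let $\xi^\circ\in\mathcal O\times\{I\}$ be nearest to the starting state.

Let $\sigma$ be the first time $t$ at which either copy is farther than $t^{-\gamma}$ from $\mathcal O\times\{I\}$, or farther than $3n^{-\gamma}$ from $\xi^\circ$. If $G_n$ holds for both copies, then $\sigma=\infty$.

The derivative of $h$ at $\xi^\circ$ is $(X,Y)\mapsto(-HX,\ \bar S'(W^\circ)X-Y)$, and $H\succeq0$. Use the norm $\|(X,Y)\|_*^2=\|X\|^2+\epsilon\|Y\|^2$ with a small constant $\epsilon$. For large $n$, states within $3n^{-\gamma}$ of $\xi^\circ$ then satisfy

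$$\langle\xi-\xi',h(\xi)-h(\xi')\rangle_*\le\tfrac\gamma2\|\xi-\xi'\|_*^2 .$$

By (1), the quantity $m_t=\mathbb E[\|\xi_t-\xi_t'\|_*^21_{\sigma>t}]$ obeys $m_t\le(1+\gamma/t)m_{t-1}+Ct^{-2}$. Hence

$$m_t\le Cn^{-1}(t/n)^\gamma.\tag{5}$$

Take $f(W)=\langle u_1(1),u_2(1)\rangle$, which vanishes on $\mathcal O$. Its gradient there is a shear, which $H$ annihilates. So $\dot f$ and its gradient vanish on $\mathcal O\times\{I\}$. For $t<\sigma$, this gives

$$|\dot f(\xi_t)-\dot f(\xi'_t)|\le Ct^{-\gamma}\|\xi_t-\xi'_t\|.\tag{6}$$

Indeed, use the Lipschitz gradient if $\|\xi_t-\xi'_t\|\le t^{-\gamma}$, and use $|\dot f|\le Ct^{-2\gamma}$ otherwise.

Put $\Lambda(\xi,y)=\langle\nabla f,S^{-1}\varphi r^\top\rangle$, and sum the increments of $f(W_t)-f(W'_t)$ over $n<t\le\sigma$. By (5), (6) and Lemma 1:

- The Taylor remainders have total expected size $O(n^{-1})$.
- The drift terms have total expected size $O(n^{-1/2-\gamma})$.
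- The martingale after time $2n$ has variance at most $C\sum_tt^{-2}\sqrt{m_{t-1}}=O(n^{-3/2})$.
- In the earlier martingale terms, replacing both states by $\xi^\circ$ makes an error of variance $O(n^{-1-\gamma})$.

If $G_n$ holds for both copies, the whole sum is zero. On that event,

$$\sqrt n\sum_{n<t\le2n}\frac{\Lambda(\xi^\circ,y_t)-\Lambda(\xi^\circ,y'_t)}t\tag{7}$$

therefore equals a variable that tends to zero in $L^1$, uniformly in the starting state.

On the cells with $x_1=x_2=1$, we have $\Lambda(\xi^\circ,y)=(K-1)\langle r,u_1(1)+u_2(1)\rangle$, which is not constant. So (7) has a nondegenerate normal limit. By rotation invariance, its law does not depend on $\xi^\circ$. The probability that $G_n$ holds for both copies thus tends to zero uniformly.

Since the copies have the same law, $\mathbb P(G_n\mid\xi_n)\le\frac12+o(1)$. For fixed $k$, Lévy's zero–one law now gives

$$1_{G_k}=\lim_n\mathbb P(G_k\mid y_{n_0+1},\dots,y_n)\le\tfrac12\quad\text{almost surely}.$$

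Hence every $G_k$ is null. ∎

**Corollary 1.** *For online AQ under the assumptions of Theorem 2, let $\mathrm{OPT}_T=\inf_W\sum_t\min_x\|y_t-W^\top\varphi(x)\|^2$, with all sums over $n_0<t\le T$. Almost surely on $\mathcal E$, both*
$$\sum_t\|y_t-W_t^\top\varphi_t\|^2-\mathrm{OPT}_T\qquad\text{and}\qquad\sum_t\|y_t-W_T^\top\varphi_t\|^2-\mathrm{OPT}_T$$
*are at least $cT/\log^3T$ for all large $T$.*

The first quantity is the regret of [10]. The second compares the stored index with an optimally retrained one.

*Proof.* Put $\ell_t=\varphi_t^\top A_t^{-1}\varphi_t$, which is $O(1/t)$ on $\mathcal E$. The first sum equals $\sum_t(1-\ell_t)^2\|r_t\|^2$. Each insertion raises the minimum of the least squares objective by $(1-\ell_t)\|r_t\|^2$. Since $W_T$ is bounded, the second sum equals $\sum_t(1-\ell_t)\|r_t\|^2+O(1)$.

By the martingale strong law, both sums are $(T-n_0)Q_0+R_T+O(T^{2/3})$. Any fixed point of $\mathcal O$ shows that $\mathrm{OPT}_T\le(T-n_0)Q_0+O(T^{2/3})$. ∎

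### 5.4 Attraction and Regret of Discounted AQ

Let $V(\xi)=d(W)^2+\|S-I\|^4$ and $V_t=V(\xi_t)$.

**Theorem 3.** *Let $M\ge1$, $K\ge2$ and $D\ge M(K-1)$, with standard Gaussian data and exact encoding. For each of $\eta_t=1/t$ and $\eta_t=t^{-3/4}$, there is an event $\mathcal A$ of probability at least $1-C(V_{n_0}+n_0^{-1/2})$ on which $d(W_t)\to0$. For $\eta_t=t^{-3/4}$,*
$$0\le\mathbb E[R_T1_{\mathcal A}]\le C\big(n_0^{3/4}V_{n_0}+T^{1/4}\big).$$

*Proof.* Write $s=\|S-I\|$. By Theorem 1 and (3), the drift of $d^2$ is at most $-ce+Cse^{5/6}$. The drift of $s^4$ is at most $-4s^4+Cs^3e^{1/3}$. By Young's inequality, there is $\delta>0$ such that on $\{V\le\delta\}$,

$$\dot V\le-c(e+s^4)\le-c(e+V^{3/2}).$$

Let $\sigma$ be the exit time from this set. The inequality $d(W+X)\le\|W+X-W^\circ\|$ holds for steps $X$ of any size. With (1), it gives on $\{\sigma\ge t\}$

$$\mathbb E[V_t\mid\text{past}]\le V_{t-1}-c\eta_t\big(e_{t-1}+V_{t-1}^{3/2}\big)+C\eta_t^2.\tag{8}$$

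Thus $V_{t\wedge\sigma}+C\sum_{i>t}\eta_i^2$ is a nonnegative supermartingale. The maximal inequality gives the stated probability for $\mathcal A=\{\sigma=\infty\}$. As in [16], almost surely on $\mathcal A$, the sequence $V_t$ converges and $\sum_t\eta_tV_{t-1}^{3/2}<\infty$. Hence $V_t\to0$.

Now take $\eta_t=t^{-3/4}$. Put $a_t=\mathbb E[V_t1_{\sigma>t}]$ and $b_t=\mathbb E[e_t1_{\sigma>t}]$. Inserting $cV^{3/2}\ge t^{-1/4}V-Ct^{-3/4}$ into (8) gives

$$a_t\le(1-1/t)a_{t-1}-ct^{-3/4}b_{t-1}+Ct^{-3/2}.$$

Therefore $cb_{t-1}\le(t-1)^{3/4}a_{t-1}-t^{3/4}a_t+Ct^{-3/4}$. Sum over $t$, and use that $e_t\ge0$ before time $\sigma$. ∎

## 6 A WORKED EXAMPLE

For $M=K=2$, the constant in Theorem 2 can be found exactly. Put $f=\langle u_1(1),u_2(1)\rangle$. Here $\rho^2/K=2/\pi$, and Lemma 3 gives $\Psi(J)=\frac23|J_{12}(1,1)|^3$.

On $\mathcal E$, Theorem 2 and (4) give $v_t=O(\log^{-4}t)$ and $\|\zeta\|\asymp1/\log t$. So $\|\nu\|=O(\|\zeta\|^2)$, and the proof of Theorem 1 gives $e\sim\frac23|f|^3$.

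Also $\zeta=(1+o(1))\frac\pi4f\,\nabla f(W^\circ)$, so (2) yields $\dot f=-(\frac4\pi+o(1))f|f|$. By Step 1, almost surely on $\mathcal E$,

$$|f(W_t)|\sim\frac\pi{4\log t},\qquad R_T\sim\frac{\pi^3}{96}\,\frac T{\log^3T},$$

with natural logarithms. These constants depend on neither the dimension nor the initial database.

## 7 CONCLUSION AND FUTURE WORK

On standard Gaussian data with $D\ge M(K-1)$ and exact encoding, online AQ approaches the product of simplices logarithmically, while online PQ approaches it polynomially. The slowdown comes from combining a cubic minimum with equal weights on all past data. Discounting restores a polynomial regret saving from a good initial state.

Three questions remain open here. First, we have not shown that $\mathcal O$ is globally optimal among additive quantizers. Corollary 1 holds either way, but our upper bounds compare only with $\mathcal O$. Second, we have not treated $D<M(K-1)$. Third, an approximate encoder, such as the randomized block beam search of [10], changes the mean field and may change the rate.

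## A PROOFS OF THE AUXILIARY LEMMAS

### A.1 Proof of Lemma 1

In the variable $Uy$, the cell of a code $x$ is a polyhedron. Its normals are the fixed vectors $\varphi(x')-\varphi(x)$ with the first coordinate removed, and its offsets are polynomial in $W$. No two of these normals are parallel, because the points $\varphi(x)$ lie on a sphere.

The variable $Uy$ is a nondegenerate Gaussian, and $\mathbb E[y\mid Uy]$ is linear. So $g$ and $\bar S$ are sums of integrals over these polyhedra. Each integrand is a polynomial times a Gaussian density, and is smooth in $W$.

The derivative in an offset is an integral over a facet. Changing another offset by $\epsilon$ changes that facet only within a slab of width $O(\epsilon)$. Hence all first derivatives are Lipschitz.

If $W$ and $W'$ encode $y$ differently, then $y$ lies within $C(1+\|y\|)\|W-W'\|$ of one of finitely many bisectors. The Gaussian integral of $1+\|y\|^2$ over that set is $O(\|W-W'\|)$. Off that set, $\Phi$ changes by at most $C(1+\|y\|)\|\xi-\xi'\|$. ∎

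### A.2 Proof of Lemma 2

Let $\phi$ and $N$ be the standard normal density and distribution function. Put $\lambda=\phi/N$ and $\omega(s)=s+\lambda(s)$. A standard normal conditioned to lie below $s$ has mean $-\lambda$ and variance $\omega'=1-\lambda\omega\in(0,1)$.

Let $\mathbb E_1$ refer to the density $K\phi N^{K-1}$ of $\max_kZ_k$. Let $\mathbb E_2$ refer to the density proportional to $\phi^2N^{K-2}$, so that $\mathbb E_2f=\mathbb E_1[\lambda f]/\mathbb E_1\lambda$. Integration by parts gives $\mathbb E_1f'=\mathbb E_1[f(\omega-K\lambda)]$. Taking $f=1,\lambda,\omega$ in turn, and using the definition of $\rho$, yields

$$\mathbb E_1\lambda=\frac\rho K,\qquad \mathbb E_1\omega=\rho,\qquad \mathbb E_2\omega=\frac K2\mathbb E_2\lambda,\qquad \rho\,\mathbb E_2\omega=\mathbb E_1\omega^2-\mathbb E_1\omega'\ge\rho^2-1.$$

Define $\theta=\mathbb E_2\omega/\rho$. Since $\mathbb E_2\lambda\ge\mathbb E_1\lambda$, we have $\theta\ge1/2$. Since $\omega$ strictly increases and $\lambda$ strictly decreases, $\theta<1$. So $\Delta=\rho-\mathbb E_2\omega$ satisfies

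$$0<\Delta\le\min(\rho/2,\,1/\rho).\tag{9}$$

**(i)** For distinct $j,k,l$, direct differentiation gives

$$\partial_lp_k(0)=-\frac{\mathbb E_1\lambda}{K\rho}=-\frac1{K^2},\qquad\partial_j\partial_lp_k(0)=\frac{\mathbb E_1\lambda^2}{K\rho^2}=\frac{2\theta}{K^3}.\tag{10}$$

The vector $p$ is the gradient of $\mathbb E\max_k(\rho Z_k+\mu_k)$. So its derivative tensors are symmetric and permutation invariant, and they annihilate the all-ones vector $\mathbf 1$. They are therefore determined by (10), and the stated expansion has these entries. For $K=2$, the quadratic term vanishes on both sides.

**(ii)** Under a deformation, $Q$ splits into $M$ separate $K$-means errors, a constant, and the squared component of $b$ outside their subspaces. It suffices to treat one simplex in $\mathbf 1^\perp\subset\mathbb R^K$. Its vertices $c_k$ are the rows of $\rho P$, where $P=I-\mathbf 1\mathbf 1^\top/K$.

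By Pollard's Hessian formula [14], displacements $\delta_k$ produce the quadratic term

$$q(\delta)=\frac1K\sum_k\|\delta_k\|^2-\sum_{k<l}\frac1{\|c_k-c_l\|}\int_{kl}\big(\langle\delta_k,y-c_k\rangle-\langle\delta_l,y-c_l\rangle\big)^2 .$$

The integral is over the common facet of cells $k$ and $l$, against Gaussian surface measure.

By (10), each facet has mass $\|c_k-c_l\|/K^2$. On it, $Z_k=Z_l=s$ has the law of $\mathbb E_2$, and the other coordinates are independent normals conditioned to lie below $s$. So the term for $k,l$ is $K^{-2}$ times

$$\mathbb E_2\big[\omega(\delta_{kk}+\delta_{kl}-\delta_{ll}-\delta_{lk})-\rho(\delta_{kk}-\delta_{ll})\big]^2+\mathbb E_2\omega'\sum_{j\ne k,l}(\delta_{kj}-\delta_{lj})^2 .$$

A deformation $(\delta_{kj})$ is a translation plus a symmetric matrix with zero row sums. Under permutations, this space splits into the three isotypic components below, which are orthogonal for $q$.

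*Multiples of $P$.* The facet terms vanish, so $q>0$.

*Symmetric matrices with zero diagonal.* The first facet term vanishes. Since $\sum_{k<l}(\delta_{kj}-\delta_{lj})^2=K\sum_k\delta_{kj}^2$, we get $Kq\ge(1-\mathbb E_2\omega')\|\delta\|^2>0$.

*Two copies of the standard representation.* It suffices to test $\delta=\beta\mathbf 1a^\top+\epsilon P\,\mathrm{diag}(a)P$, with a unit vector $a\perp\mathbf 1$. With $\kappa=1-2/K$, substitution gives

$$Kq=K\beta^2-(\rho\beta+\kappa\Delta\epsilon)^2+\kappa\epsilon^2\Big(1-\kappa\,\mathrm{Var}_2\,\omega-\frac{\mathbb E_2\omega'}K\Big).$$

The negative logarithm of $\phi^2N^{K-2}$ has second derivative at least 2. The Brascamp–Lieb inequality [2] therefore gives $\mathrm{Var}_2\,\omega\le\frac12\mathbb E_2\omega'^2\le\frac12$. So the last bracket exceeds $1/2$.

By Cauchy–Schwarz, it now suffices to prove

$$\rho^2<K\qquad\text{and}\qquad\rho^2/K+2\kappa\Delta^2\le1 .$$

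If $\rho^2\le2$, the second inequality follows from $\Delta\le\rho/2$ in (9). If $2\le\rho^2\le K-2$, it follows from $\Delta\le1/\rho$.

One of these cases always holds. As in [7], apply Cauchy–Schwarz to

$$\mathbb E\max_kZ_k=\int_0^1N^{-1}(z)(Kz^{K-1}-1)\,dz .$$

This gives $\rho^2\le K^2/(2K-1)<K$. That bound is below 2 for $K\le3$, and at most $K-2$ for $K\ge5$. For $K=4$, replace the second factor by its odd part about $1/2$, namely $2(z^3-(1-z)^3)$. This gives $\rho^2\le\frac{16}9\cdot\frac{38}{35}<2$. ∎

## B PROOF OF THE CUBIC EXPANSION

This appendix proves Lemma 3. Write $J(x)=\sum_{m<m'}J_{mm'}(x_m,x_{m'})$. Let $X_1,\dots,X_M$ be centered jointly Gaussian vectors, each with covariance $\rho^2P$, and with cross-covariance tables $\Gamma$. Define

$$F(\Gamma,\mu,J)=\mathbb E\max_x\Big\{\sum_m(X_{m,x_m}+\mu_{m,x_m})-J(x)\Big\}.$$

Expanding the squared distance shows that $Q[J]$ is a constant minus $2F(J,0,J)$.

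### B.1 Independent Scores

Take $\Gamma=0$, and let $\pi_x$ be the probability that $x$ is the maximizer. Put

$$f_m^x=\sum_{m'\ne m}J_{mm'}(\cdot,x_{m'}),\qquad f_m=f_m^x(x_m).$$

The losses in score from changing a single entry of $x$ form affine coordinates for $X$. They are all nonnegative with probability $\prod_mp_{x_m}(\mu_m-f_m^x)$.

Changing several entries loses the sum of the single losses, up to $O(\|J\|)$. For two entries with single losses $a,a'$, the loss is exactly $a+a'+\square$. Such a change beats $x$ on the triangle $a,a'\ge0$, $a+a'<-\square$, of area $\frac12\square_-^2$.

Overlaps of these triangles, and improvements that change three or more entries, require three coordinates to be $O(\|J\|)$. They have probability $O(\|J\|^3)$. In particular,

$$\pi_x=\prod_mp_{x_m}(\mu_m-f_m^x)+O(\|J\|^2).\tag{11}$$

This estimate also holds after differentiation in $\mu$, which only multiplies the Gaussian density by a polynomial.

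At $\mu=0$, (10) shows that the density on each triangle, integrated over nonnegative values of the other coordinates, is $K^{-4}K^{-(M-2)}+O(\|J\|)$. Lemma 2(i) therefore gives

$$K^M\pi_x=1-\sum_mf_m+\frac\theta2\sum_m\Big(f_m^2-\frac{\|f_m^x\|^2}K\Big)+\sum_{m<m'}\Big(f_mf_{m'}-\frac12\mathbb E_{k',l'}(\square_{mm'})_-^2\Big)+O(\|J\|^3).\tag{12}$$

The radial derivative of $F$ in its last argument is $-\sum_xJ(x)\pi_x$. Let $F_i$ be the part of $F(0,\mu,J)$ of degree $i$ in $J$. Integrating (11) gives

$$F_1=-\sum_{m<m'}p(\mu_m)^\top J_{mm'}\,p(\mu_{m'}),$$
$$F_2=\frac12\sum_m\sum_{(x_i)_{i\ne m}}\prod_{i\ne m}p_{x_i}(\mu_i)\,\big\langle f_m^x,\,p'(\mu_m)f_m^x\big\rangle .$$

From now on, expectations are over a uniform code $x$ and uniform replacement indices $k',l'$, with $j_{mm'}=J_{mm'}(x_m,x_{m'})$. Set

$$\Sigma=\sum_{m<m'}\mathbb Ej_{mm'}^3,\qquad \Xi=\sum_{m<m'}\mathbb E|\square_{mm'}|^3,\qquad \Upsilon=\sum_{m<m'<m''}\mathbb E\,j_{mm'}j_{m'm''}j_{mm''}.$$

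A product of table entries has mean zero if some index occurs only once. Among products of three $j$'s, only cubes and triangles survive. Hence

$$\sum_m\mathbb E\Big[J(x)\Big(f_m^2-\frac{\|f_m^x\|^2}K\Big)\Big]=2\Sigma,\qquad\sum_{m<m'}\mathbb E[J(x)f_mf_{m'}]=\Sigma+9\Upsilon .$$

In the second identity, a triangle occurs three times for each of its three pairs.

For one pair, the same rule gives $\mathbb E[J(x)\square_-^2]=\mathbb E[j\square_-^2]$ and $\mathbb E[j\square^2]=\mathbb Ej^3$. Swapping $k$ with $k'$ or $l$ with $l'$ gives $\mathbb E[j\,\square|\square|]=\frac14\mathbb E|\square|^3$. Since $\square_-^2=\frac12(\square^2-\square|\square|)$, (12) yields at $\mu=0$

$$3F_3=-\theta\Sigma-\Sigma-9\Upsilon+\frac\Sigma4-\frac\Xi{16}.\tag{13}$$

### B.2 Restoring the Covariance

Gaussian integration by parts shows that differentiation in $\Gamma$ along $J$ acts as the operator

$$\mathcal L=\sum_{m<m'}\sum_{k,l}J_{mm'}(k,l)\,\partial_{\mu_{m,k}}\partial_{\mu_{m',l}} .$$

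Here $\mathcal LF_0=0$, since $F_0$ is a sum of functions of the separate $\mu_m$. Both $F$ and the maximizer probabilities are smooth in $(\Gamma,\mu)$, uniformly for small $J$. Taylor expansion in $\Gamma$, together with (11) and (12), gives

$$\frac d{ds}F(sJ,0,sJ)\Big|_{s=1}=F_1+2(F_2+\mathcal LF_1)+3\Big(F_3+\mathcal LF_2+\frac12\mathcal L^2F_1\Big)+O(\|J\|^4),$$

with all terms evaluated at $\mu=0$. By Lemma 2(i),

$$F_1=0,\qquad F_2=-\mathcal LF_1=\sum_{m<m'}\mathbb Ej_{mm'}^2,\qquad\mathcal L^2F_1=-\theta^2\Sigma .$$

So the terms of degree one and two vanish.

Next apply the $(a,b)$ term of $\mathcal L$ to the $m$-th term of $F_2$. If $m\in\{a,b\}$, the result is $\frac\theta2\mathbb E[j_{ab}f_m^2]=\frac\theta2\mathbb Ej_{ab}^3$. Otherwise it is $\frac12\mathbb E[j_{ab}f_m^2]=\mathbb E[j_{ab}j_{am}j_{bm}]$. Thus $\mathcal LF_2=\theta\Sigma+3\Upsilon$.

The triangles cancel against those in (13), leaving

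$$F_3+\mathcal LF_2+\frac12\mathcal L^2F_1=-\Big(\frac{\theta^2}2-\frac{2\theta}3+\frac14\Big)\Sigma-\frac\Xi{48}=-\frac12\Psi(J).$$

This proves the derivative formula. Integration in $s$ gives the expansion of $Q[J]$.

### B.3 Positivity

Independent centered variables $Y,Y'$ satisfy

$$\mathbb E|Y+Y'|^3\ge\mathbb E|Y|^3+\mathbb E|Y'|^3;$$

compare [3]. Indeed, the function $z\mapsto\mathbb E|Y+z|^3-|z|^3$ has second derivative $6(\mathbb E|Y+z|-|z|)\ge0$, so Jensen's inequality applies.

Use this first in $l,l'$ and then in $k,k'$. It gives $\mathbb E|\square|^3\ge4\mathbb E|j|^3$. The coefficient $\theta^2-\frac43\theta+\frac12$ is positive, so

$$\Psi(J)\ge\Big(\frac16-\theta^2+\frac43\theta-\frac12\Big)\sum_{m<m'}\mathbb E|j_{mm'}|^3=(1-\theta)\Big(\theta-\frac13\Big)\sum_{m<m'}\mathbb E|j_{mm'}|^3 .$$

The factor is positive because $1/2\le\theta<1$. ∎
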